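# Optimal Rates of Projection Algorithms for Countably Many Convex Sets

Claude

*Autonomous unpublished manuscript*

We determine which $O(1/k)$ rates are attainable for the convex feasibility problem in an infinite-dimensional real Hilbert space, when only projections onto the individual sets are counted. Let $C_1,C_2,\dots$ have a common point within a known distance $R$ of the initial point, and let $\lambda_1\ge\lambda_2\ge\dots>0$. We prove that a deterministic algorithm can guarantee $\sup_j\lambda_jd(x_k,C_j)=O(R/k)$ after $k$ projections if and only if $\sum_j\lambda_j<\infty$. A randomized algorithm can guarantee this in expectation if and only if $\sup_jj\lambda_j<\infty$. For $m\ge2$ sets and tolerances $\varepsilon_1\le\dots\le\varepsilon_m\le R/2$, the deterministic complexity is $\sum_{j\ge2}R/\varepsilon_j$ up to absolute constants. We determine the randomized complexity up to a factor $O((\log m)^{1/3})$, and up to absolute constants for equal tolerances.

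*Keywords:* Convex feasibility problem, metric projection, inertial term, Dykstra's algorithm, oracle complexity, Hilbert space.

*2020 Mathematics Subject Classification:* Primary 90C25; Secondary 47H09, 47J25, 68Q25.

## 1. Introduction

Projection algorithms look for a common point of closed convex sets by projecting onto one set at a time. Their convergence is well understood, also for countably many sets [1, 5, 8]. With countably many sets, however, any finite amount of work must be divided unequally among them. This raises the question of which accuracies can be reached for all the sets together.

Recently, Matsushita [12, Section 4] proposed an alternated inertial projection algorithm for this problem. It assigns summable weights $\lambda_j$ to the sets $C_j$, uses $k$ projections in its $k$-th iteration, and converges weakly. No rate is given there. Motivated by that work, we ask how fast any algorithm can be, and whether summability of the weights is required by the problem itself.

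The closest results concern $m$ sets and one common tolerance $\varepsilon$. Put $\rho=R/\varepsilon$, where $R$ bounds the initial distance to the intersection. Nesterov's minimax scheme [13, Section 2.3], applied to the squared distances, needs $O(m\rho)$ projections. The randomized method of Carmon, Jambulapati, Jin and Sidford [6], applied to smoothed distances, needs $\sqrt m\rho+m\rho^{2/3}$ projections up to polylogarithmic factors. Related lower bounds for sums and maxima of general convex functions are in [16, 6]. Separate evaluation counts for two terms of an objective appear in [11], and rates for particular iterations in [14, 17].

For countable families we need unequal tolerances. We also cannot afford logarithmic losses in the main estimates, because one logarithm separates the two criteria below. Our contributions are the following.

- We give a strongly convergent inertial algorithm that projects onto one set per iteration (Algorithm 3.1). If $C_j$ is visited in every $g_j$ consecutive iterations, then $d(x_k,C_j)\le3g_jR/k$, regardless of the number of sets (Theorem 3.4).
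- For tolerances $\varepsilon_1\le\dots\le\varepsilon_m\le R/2$, we show that the deterministic complexity has order $\sum_{j\ge2}R/\varepsilon_j$ (Theorem 4.2). The lower bound allows adaptive choices of the sets and holds already for affine subspaces.
- We give a randomized variant of Dykstra's algorithm that needs $O\big((\sum_{j\ge2}\rho_j^2)^{1/2}+\sum_{j\ge2}\rho_j^{2/3}\big)$ projections, where $\rho_j=R/\varepsilon_j$ (Corollary 5.4). This is optimal up to $O((\log m)^{1/3})$, and up to an absolute constant for equal tolerances (Theorem 6.1).
- For nonincreasing positive weights, the rate $\sup_j\lambda_jd(x_k,C_j)=O(R/k)$ is attainable deterministically exactly when $\sum_j\lambda_j<\infty$, and in expectation exactly when $\sup_jj\lambda_j<\infty$ (Theorem 7.1).

All bounds are worst-case, and the lower bounds assume that the space is infinite-dimensional. Only projections onto the sets $C_j$ are counted. The deterministic algorithm also solves a finite quadratic program at each iteration. The randomized algorithm has no such subproblem, but it needs to know $R$.

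Section 2 fixes the model. Sections 3 and 4 treat deterministic algorithms, and Sections 5 and 6 randomized ones. Section 7 derives the criteria for countable families, and Section 8 contains concluding remarks.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $\mathbb N=\{1,2,\dots\}$. For a nonempty closed convex set $K$, we write $P_K$ for the metric projection onto $K$ and $d(x,K)=\|x-P_Kx\|$. For $x\in\mathcal H$ and $z\in K$ we have (see [2])

$$\langle x-P_Kx,z-P_Kx\rangle\le0,\tag{1}$$

$$\|z-P_Kx\|^2\le\|z-x\|^2-\|P_Kx-x\|^2.\tag{2}$$

Given a sequence $\{z_t\}$, set $h(0)=0$ and $h(k)=k\,d\big(\frac1k\sum_{t\le k}z_t,K\big)$. By convexity, for $0\le l\le k$ and any points $p_t\in K$,

$$h(k)\le h(l)+\Big\|\sum_{t=l+1}^k(z_t-p_t)\Big\|.\tag{3}$$

An *instance* consists of finitely or countably many closed convex sets $C_j$, a point $x_0$ and a number $R>0$ such that $C:=\bigcap_jC_j\ne\emptyset$ and $d(x_0,C)\le R$. An *algorithm* is given $x_0$ and $R$. It learns about the sets only through *queries*: it chooses $j$ and $y\in\mathcal H$ and receives $P_{C_j}y$. Queries and outputs may depend arbitrarily on earlier answers. A randomized algorithm may also use a random seed, with the usual measurability requirements.

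**Problem 2.1.** *Let $m\ge2$ and $0<\varepsilon_1\le\dots\le\varepsilon_m\le R/2$, and put $\rho_j=R/\varepsilon_j$. For an instance with $m$ sets,*

$$\text{find }x\in\mathcal H\text{ such that }d(x,C_j)\le\varepsilon_j\quad(j=1,\dots,m).$$

Let $N_{\rm det}$ be the least $N$ such that some deterministic algorithm solves every instance with at most $N$ queries. Define $N_{\rm ran}$ likewise for randomized algorithms that succeed on every instance with probability at least $2/3$.

**Remark 2.2.** The smallest tolerance does not affect the upper bounds. If $x$ meets the tolerances $\varepsilon_2/2,\varepsilon_2/2,\varepsilon_3/2,\dots,\varepsilon_m/2$, then $P_{C_1}x$ solves Problem 2.1.

## 3. Inertial projection algorithm and convergence results

Let $i(1),i(2),\dots$ be a prescribed sequence of indices, called the *control*, in which every index occurs infinitely often. Let $\tau_k=\min\{\tau\ge1:i(k+\tau)=i(k)\}$ be the waiting time until the current set is used again.

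**Algorithm 3.1.** *Set $x_{-1}=z_0=x_0$ and $K_0=\mathcal H$. For $k\ge1$,*

$$\begin{cases}
y_k=x_{k-1}+\gamma_k(x_{k-1}-x_{k-2}),\qquad\gamma_k=\dfrac{\tau_k(k-2)}{k-1+\tau_k},\\[1mm]
p_k=P_{C_{i(k)}}y_k,\\
K_k=\{z\in K_{k-1}:\langle y_k-p_k,z-p_k\rangle\le0\},\\
z_k=P_{K_k}x_0,\\
x_k=(1-1/k)x_{k-1}+z_k/k.
\end{cases}$$

**Remark 3.2.**

- The points $z_k$ are formed as in the shrinking projection method of Takahashi, Takeuchi and Kubota [15]. Combining such projections with averaging is the idea of Lan's accelerated level methods [10]. Estimate (4) below is in the spirit of Blackwell [3].
- The new feature is that the inertial parameter is approximately the waiting time $\tau_k$. One sequence then serves all the sets, each at its own frequency.

### 3.1. Convergence analysis

We use the classical notion of an admissible control [5, 8].

**Assumption 3.3.** For every $j$ there is $g_j\in\mathbb N$ such that any $g_j$ consecutive terms of the control contain $j$.

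**Theorem 3.4.** *Under Assumption 3.3, the sequence generated by Algorithm 3.1 has the following properties:*

(i) $d(x_k,C_j)\le3g_jR/k$ *for all $j$ and all $k\ge1$.*

(ii) *$\{x_k\}$ converges strongly to $P_Cx_0$.*

*Proof.* By (1), $C\subset K_k$. Put $r_k=\|z_k-x_0\|$. Then $r_k$ is nondecreasing, $r_k\le d(x_0,C)\le R$, and (2) gives

$$\|z_t-z_l\|^2\le r_t^2-r_l^2\quad(t\ge l),\qquad\|z_t-P_Cx_0\|\le R.$$

The definitions also give $kx_k=z_1+\dots+z_k$ and

$$(k-1+\tau_k)y_k=(k-1)x_{k-1}+\tau_kz_{k-1}.$$

Fix $j$ and set $h(k)=k\,d(x_k,C_j)$. Suppose that $i(k)=j$, and define

$$n=k-1+\tau_k,\qquad D=n(y_k-p_k),\qquad e=\sum_{t=k}^n(z_t-z_{k-1}).$$

Then $D+e=n(x_n-p_k)$. Since $z_t\in K_k$ for $t\ge k$, it follows from (1) that

$$\langle D,D+e\rangle=(k-1)\langle D,x_{k-1}-p_k\rangle+\sum_{t=k}^n\langle D,z_t-p_k\rangle\le\|D\|\,h(k-1).$$

Consequently,

$$\begin{aligned}
h(n)^2&\le\|D+e\|^2=2\langle D,D+e\rangle-\|D\|^2+\|e\|^2\\
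&\le h(k-1)^2+\|e\|^2\le h(k-1)^2+g_j^2(r_n^2-r_{k-1}^2).
\end{aligned}\tag{4}$$

The first visit $k_1$ to $j$ satisfies $k_1\le g_j$, so $h(k_1-1)\le g_jR$. Summing (4) over successive visits shows that $h(l-1)\le\sqrt2g_jR$ whenever $i(l)=j$. By (3), $h$ grows by at most $R$ per iteration. Hence $h(k)\le(\sqrt2+1)g_jR$ for all $k$, which proves (i).

The sequence $\{z_k\}$ is Cauchy, and its means $x_k$ have the same limit $z$. By (i), $z\in C$. Since $\|z-x_0\|\le d(x_0,C)$, we obtain $z=P_Cx_0$. □

**Corollary 3.5.** *Let $\lambda_1\ge\lambda_2\ge\dots>0$ and $\Lambda=\sum_j\lambda_j<\infty$. There is a control for which Algorithm 3.1 satisfies*

$$\sup_j\lambda_jd(x_k,C_j)\le6\Lambda R/k\qquad(k\in\mathbb N).$$

*Proof.* We use Kraft's construction [9]. Let $g_j$ be the power of two in $[\Lambda/\lambda_j,2\Lambda/\lambda_j)$, so that $\sum_j1/g_j\le1$. Assign to $j=1,2,\dots$ in turn a residue class modulo $g_j$ that is disjoint from the earlier classes. This is possible because those classes occupy $g_j\sum_{l<j}1/g_l<g_j$ residues. Give all unassigned iterations to the index $1$ and apply Theorem 3.4. □

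**Remark 3.6.** By (2), $\|x_k-u\|\le\|x_0-u\|$ for every $u\in C$. If the algorithm is restarted after runs of lengths $1,2,4,\dots$, the outputs of the runs are therefore Fejér monotone with respect to $C$. They have the same rate up to an absolute constant.

## 4. Lower bound for deterministic algorithms

The main step is a smooth partition of unity that avoids an arbitrary control. For an $N$-periodic function $f:\mathbb Z\to\mathbb R$, write $\|f\|^2=\sum_{t=1}^Nf(t)^2$ and $\nabla f(t)=f(t)-f(t-1)$.

**Lemma 4.1.** *Let $m\ge2$, $w_1=w_2\ge\dots\ge w_m>0$ and $W=\sum_jw_j$. Let $i:\mathbb Z\to\{1,\dots,m\}$ be $N$-periodic. Then there are $N$-periodic functions $f_j\ge0$ such that*

$$\sum_jf_j=1,\qquad f_{i(t)}(t)=0\quad(t\in\mathbb Z),\qquad\sum_j\frac{\|\nabla f_j\|}{w_j}\le\frac{2^{13}\sqrt N}{W}.$$

*Proof.* Put $\delta=2^{-10}$. We first divide the indices into groups. Set $k_0=m$ and write $W_s=\sum_{j\le k_s}w_j$. As long as $w_1\le\delta W_s$, let $k_{s+1}$ be the largest $k$ with $\sum_{j\le k}w_j\le W_s/5$. Then

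$$W_s/6\le W_s/5-w_1\le W_{s+1}\le W_s/5.\tag{5}$$

The process stops at some $S\ge0$, with $w_1>\delta W_S$ and $k_S\ge2$. For $s<S$, put $G_s=\{k_{s+1}+1,\dots,k_s\}$ and $U_s=W_s-W_{s+1}\ge4W_s/5$. For $j\in G_s$, define

$$\alpha_j=\frac{w_j}{\delta W_s}\le1,\qquad\chi_j(t)=\exp\big(-\alpha_j\operatorname{dist}(t,i^{-1}(j))\big),$$

with $\chi_j=0$ if $j$ never occurs. Starting from $r_0=1$, set

$$f_j=r_s\frac{w_j}{U_s}(1-\chi_j)\quad(j\in G_s),\qquad r_{s+1}=r_s\sum_{j\in G_s}\frac{w_j}{U_s}\chi_j.$$

Finally, let $f_1=r_S\mathbf 1_{\{i\ne1\}}$, $f_2=r_S\mathbf 1_{\{i=1\}}$ and $f_j=0$ for $2<j\le k_S$. Since $r_s=r_{s+1}+\sum_{j\in G_s}f_j$, the first two assertions hold.

Let $j\in G_s$. If $l\in G_{s'}$ with $s'<s$, then $\alpha_l\le5^{s'-s}\alpha_j$. Also $\chi_l(t)\le e^{\alpha_l|t-t'|}\chi_l(t')$. Multiplying over $s'<s$, we obtain

$$r_s(t)\le e^{\alpha_j|t-t'|/4}r_s(t')\qquad(t,t'\in\mathbb Z).\tag{6}$$

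Now use $\chi_j(t)\le\sum_{t'\in i^{-1}(j)}e^{-\alpha_j|t-t'|}$, inequality (6) and periodicity. Since $\sum_{n\in\mathbb Z}e^{-\alpha_j|n|/2}\le5/\alpha_j$, we get

$$\sum_{t=1}^Nr_s(t)^2\chi_j(t)\le\frac5{\alpha_j}\sum_{\substack{1\le t\le N\\ i(t)=j}}r_s(t)^2.$$

The sets $i^{-1}(j)$ are disjoint, and $r_{s+1}^2\le r_sr_{s+1}$. Hence

$$\|r_{s+1}\|^2\le\frac{5\delta W_s}{U_s}\|r_s\|^2\le\frac{25}4\delta\|r_s\|^2.$$

Together with (5), this yields

$$\|r_s\|/W_s\le2^{-s}\sqrt N/W\qquad(0\le s\le S).\tag{7}$$

For $j\in G_s$ we have $|\nabla\chi_j|\le\alpha_j$ and, by (6), $|\nabla r_s|\le\alpha_jr_s$. Thus $|\nabla f_j|\le2\alpha_jw_jr_s/U_s$, and

$$\sum_{j\in G_s}\frac{\|\nabla f_j\|}{w_j}\le\frac{2\|r_s\|}{\delta W_s}.$$

The indices $1$ and $2$ contribute at most $4\|r_S\|/w_1\le4\|r_S\|/(\delta W_S)$. Summing with (7) gives the third assertion. □

**Theorem 4.2.** *If $\mathcal H$ is infinite-dimensional, then in Problem 2.1*

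$$2^{-16}\sum_{j=2}^m\rho_j\le N_{\rm det}\le25\sum_{j=2}^m\rho_j.$$

*The lower bound holds even if the sets are known to be closed affine subspaces.*

*Proof.* Put $\Sigma=\sum_{j\ge2}\rho_j\ge2$. Apply Corollary 3.5 with the weights $2\rho_2,2\rho_2,2\rho_3,\dots,2\rho_m$, and then Remark 2.2. This takes at most $24\Sigma+2\le25\Sigma$ queries.

For the lower bound we build the instance while the algorithm runs, as in [16]. Let $x_0=0$, and assume without loss of generality that exactly $N\ge1$ queries are made. When the $t$-th query $(i(t),y_t)$ arrives, choose a unit vector $e_t$ orthogonal to $y_1,\dots,y_t$ and to $e_1,\dots,e_{t-1}$. At the end, choose a unit vector $e_{N+1}$ orthogonal to all these vectors and to the output $x$. Define

$$a_1=\dots=a_N=\frac R{\sqrt{2N}},\qquad a_{N+1}=\frac R{\sqrt2},\qquad\xi_0\equiv1,\qquad\xi_t(z)=\frac{\langle z,e_t\rangle}{a_t},$$

$$C_j=\{z:\xi_1(z)=1,\ \ \xi_t(z)=\xi_{t+1}(z)\text{ for all }1\le t\le N\text{ with }i(t)\ne j\}.$$

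Every $C_j$ contains $\sum_ta_te_t$, which has norm $R$.

Answer the $t$-th query by the projection $p_t$ of $y_t$ onto the set defined by those constraints of $C_{i(t)}$ that involve only $\xi_1,\dots,\xi_t$. These constraints are already determined. Since $p_t\in y_t+\operatorname{span}\{e_1,\dots,e_t\}$, we have $\xi_s(p_t)=0$ for $s>t$. The constraint $\xi_t=\xi_{t+1}$ is absent from $C_{i(t)}$, so $p_t\in C_{i(t)}$. Hence $p_t=P_{C_{i(t)}}y_t$, and all the answers are correct.

Suppose that $x$ solves this instance. Set $\eta_j(t)=\xi_t(x)-\xi_t(P_{C_j}x)$. Then $\eta_j(0)=0$ and $\sum_{t=1}^{N+1}a_t^2\eta_j(t)^2\le\varepsilon_j^2$.

Extend $i$ periodically and apply Lemma 4.1 with $w_1=\rho_2$ and $w_j=\rho_j$ for $j\ge2$. Note that $\varepsilon_j\le R/w_j$ and $W\ge\Sigma$. If $0\le t\le N$ and $f_j(t)\ne0$, then $\xi_t(P_{C_j}x)=\xi_{t+1}(P_{C_j}x)$. Therefore

$$\begin{aligned}
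1=\xi_0(x)-\xi_{N+1}(x)&=\sum_j\sum_{t=0}^Nf_j(t)\big(\eta_j(t)-\eta_j(t+1)\big)\\
&=\sum_j\Big(\sum_{t=1}^N\eta_j(t)\nabla f_j(t)-f_j(N)\eta_j(N+1)\Big)\\
&\le\sqrt{2N}\sum_j\frac{\|\nabla f_j\|}{w_j}+\frac{\sqrt2\,\varepsilon_m}R\le\frac{2^{13}\sqrt2\,N}{\Sigma}+\frac1{\sqrt2}.
\end{aligned}$$

It follows that $N\ge2^{-16}\Sigma$. □

## 5. Randomized projection algorithm and convergence results

In this section there are $m$ sets, and we rescale so that $R=1$. Fix $n\in\mathbb N$ and numbers $\theta_j>0$ with $\sum_j\theta_j\le1/2$.

For each $j$, the algorithm stores a point $a_j\in C_j$, a correction $D_j$ and a sampling probability $\pi_j$. The iterations are divided, separately for each $j$, into *phases* during which $\pi_j$ is constant. For the points $y_t$ generated below, write

$$\overline y_t=\frac1t\sum_{s\le t}y_s,\qquad h_j(t)=t\,d(\overline y_t,C_j),\qquad h_j(0)=0.$$

**Algorithm 5.1.** *Start with $x=x_0$, $a_j=P_{C_j}x_0$, $D_j=0$, $\pi_j=\theta_j$ and $t_j=0$. For $t=1,\dots,n$, do the following.*

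(a) *While some $j$ satisfies $\theta_j\|x-a_j\|^2>1/n$, take the least such $j$, replace $x$ by $(x+\theta_ja_j)/(1+\theta_j)$, and then replace $a_j$ by $P_{C_j}x$.*

(b) *Set $V_t=\sum_j\pi_jD_j$ and $y_t=x-V_t/2$.*

(c) *Draw at most one index, choosing $j$ with probability $\pi_j$. If $j$ is drawn, set $\Delta_t=y_t-P_{C_j}(y_t+D_j)$ and add $\Delta_t$ to $D_j$. If no index is drawn, set $\Delta_t=0$. Put $x=y_t-\Delta_t/2$.*

(d) *For each $j$ such that $\lceil1/\pi_j\rceil$ divides $t-t_j$, compute $h_j(t)$. If*

$$h_j(t)>h_j(t_j)+12\pi_j^{-1/2},$$

*end the phase of $j$ by setting $D_j=0$ and $t_j=t$ and doubling $\pi_j$. If now $\sum_j\pi_j>1$, abort.*

*If there is no abort, output $\overline y_n$.*

**Remark 5.2.** Steps (b) and (c) form a damped Dykstra step [4] with a drift, closely related to the stochastic primal-dual method of [7]. Steps (a) and (d) turn a bound on a weighted sum of squared distances into a bound for every set. Step (a) limits the violation that can go unnoticed between visits. Step (d) samples a set more often when its error grows.

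### 5.1. Convergence analysis

**Theorem 5.3.** *With probability at least $2/3$, Algorithm 5.1 does not abort, makes at most $m+20n$ queries, and satisfies*

$$d(\overline y_n,C_j)\le\frac{59}{n\sqrt{\theta_j}}+\frac4{(n\theta_j)^{3/2}}\qquad(j=1,\dots,m).$$

*Proof.* Let $u=P_Cx_0$ and consider

$$\mathcal E=\|x-u\|^2+\sum_j\theta_j\|a_j-u\|^2+\frac12\sum_j\|D_j\|^2.$$

Initially $\mathcal E\le3/2$. Each replacement in (a) lowers $\mathcal E$ by at least $\frac{\theta_j}{1+\theta_j}\|x-a_j\|^2\ge\frac1{2n}$. In particular, the loop in (a) terminates, and there are only finitely many possible runs.

Just before the draw in (c), define $\Delta_{j,t}=y_t-P_{C_j}(y_t+D_j)$ for every $j$. By (1),

$$\tfrac12\|D_j+\Delta_{j,t}\|^2-\tfrac12\|D_j\|^2\le\langle D_j+\Delta_{j,t},y_t-u\rangle-\tfrac12\|\Delta_{j,t}\|^2.$$

With $x$ denoting the point left by (a), we also have

$$\begin{aligned}
\|y_t-\Delta_{j,t}/2-u\|^2&=\|y_t-u\|^2-\langle\Delta_{j,t},y_t-u\rangle+\tfrac14\|\Delta_{j,t}\|^2,\\
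\|y_t-u\|^2&=\|x-u\|^2-\langle V_t,y_t-u\rangle-\tfrac14\|V_t\|^2.
\end{aligned}$$

When we average over the draw, the inner products cancel. Thus (b) and (c) lower $\mathcal E$, in conditional expectation, by at least $\frac14\|V_t\|^2+\frac14\sum_j\pi_j\|\Delta_{j,t}\|^2$. Ending a phase lowers $\mathcal E$ by $\frac12\|D_j\|^2$.

Let $A$ be the total number of replacements in (a), and put

$$Z=\frac A{2n}+\frac14\sum_t\big(\|V_t\|^2+\|\Delta_t\|^2\big)+\frac12\sum_{\text{ended phases}}\|D_j\|^2.$$

Here $D_j$ is taken just before it is reset, and all sums stop at an abort. We have shown that

$$\mathbb EZ\le3/2.\tag{8}$$

Next we bound the probability of an abort. During a phase of $j$, let

$$M_j=\sum_{s=t_j+1}^t\big(\mathbf 1_{\{j\text{ is drawn at }s\}}-\pi_j\big)\Delta_{j,s}.$$

Then $D_j-M_j=\pi_j\sum_{s=t_j+1}^t\Delta_{j,s}$. Since $y_s-\Delta_{j,s}\in C_j$, inequality (3) gives $\pi_j(h_j(t)-h_j(t_j))\le\|D_j-M_j\|$. At the end of a phase, therefore,

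$$144\pi_j\le2\|D_j\|^2+2\|M_j\|^2.\tag{9}$$

Consider the sum of $\|M_j\|^2$ over all ended and current phases. The increments of each $M_j$ have conditional mean zero. So at iteration $t$ this sum increases, in conditional expectation, by $\sum_j\pi_j(1-\pi_j)\|\Delta_{j,t}\|^2$. Its final expectation is thus at most $\mathbb E\sum_t\|\Delta_t\|^2$.

Summing (9) and using (8), we see that the total increase of $\sum_j\pi_j$ has expectation at most $8\mathbb EZ/144\le1/12$. An abort requires an increase larger than $1/2$, and so has probability at most $1/6$. By (8), the event $Z>9$ also has probability at most $1/6$.

Assume from now on that there is no abort and that $Z\le9$. Then $A\le18n$ and $\sum_t\|V_t\|^2\le36$. Step (c) makes at most $n$ queries. So does step (d), because each test of $j$ ends a separate block of at least $1/\pi_j$ iterations, and $\sum_j\pi_j\le1$ throughout. Including the initialization, there are at most $m+20n$ queries.

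Consider any phase of $j$, with probability $\pi$. Up to its last test that does not end the phase, if there is one, $h_j$ grows by at most $12\pi^{-1/2}$. At most $\lceil1/\pi\rceil\le2/\pi$ iterations of the phase remain. Step (a) ensures that

$$d(y_t,C_j)\le(n\theta_j)^{-1/2}+\|V_t\|/2.$$

By (3) and the Cauchy–Schwarz inequality, the growth of $h_j$ over the whole phase is at most

$$12\pi^{-1/2}+\frac2\pi(n\theta_j)^{-1/2}+3\sqrt{2/\pi}\le17\pi^{-1/2}+\frac2\pi(n\theta_j)^{-1/2}.$$

Summing over $\pi=\theta_j,2\theta_j,4\theta_j,\dots$ gives $h_j(n)\le59\theta_j^{-1/2}+4n^{-1/2}\theta_j^{-3/2}$, as claimed. □

**Corollary 5.4.** *There is an absolute constant $c_1$ such that, in Problem 2.1,*

$$N_{\rm ran}\le c_1\Big[\Big(\sum_{j=2}^m\rho_j^2\Big)^{1/2}+\sum_{j=2}^m\rho_j^{2/3}\Big].$$

*Proof.* Take

$$n=\Big\lceil236\Big(\sum_{j=1}^m\rho_j^2\Big)^{1/2}+16\sum_{j=1}^m\rho_j^{2/3}\Big\rceil,\qquad\theta_j=\Big(\frac{118\rho_j}n\Big)^2+\frac{4\rho_j^{2/3}}n.$$

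Then $\sum_j\theta_j\le1/2$, and each of the two terms in Theorem 5.3 is at most $1/(2\rho_j)$. Stop the algorithm if it would exceed $21n$ queries. Remark 2.2 removes the terms with $j=1$ at the cost of an absolute factor. □

## 6. Lower bound for randomized algorithms

We adapt the randomly assigned chains of [16, 6] to projections, using one chain for each dyadic group of sets.

**Theorem 6.1.** *There is an absolute constant $c_2>0$ such that, if $\mathcal H$ is infinite-dimensional, then in Problem 2.1 we have $N_{\rm ran}\ge m/3$ and*

$$N_{\rm ran}\ge c_2\Big[\Big(\sum_{j=2}^m\rho_j^2\Big)^{1/2}+\Big(\sum_{j=2}^m\sqrt j\,\rho_j\Big)^{2/3}\Big].$$

*Proof.* Let $x_0=0$ and consider a successful algorithm with $N$ queries. First let one uniformly chosen set be $\{Re\}$ or $\{-Re\}$, with a random sign and a fixed unit vector $e$, and let the other sets be $\mathcal H$. The special set is queried with probability at most $N/m$. If it is not queried, the output is correct for at most one sign. Hence $2/3\le1/2+N/(2m)$, that is, $N\ge m/3$.

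For the second bound, let $s\ge1$ range over the integers with $2^s\le m$. Put $G_1=\{1,2\}$ and $G_s=\{2^{s-1}+1,\dots,2^s\}$ for $s\ge2$. Write $m_s=|G_s|$ and $\sigma_s=\rho_{2^s}$. Given $b_s>0$ with $\sum_sb_s^2=1$, define

$$r_s=\frac{b_s\sigma_s}3,\qquad n_s=\Big\lfloor\max\Big\{\frac{r_s}{\sqrt{m_s}},r_s^{2/3}\Big\}\Big\rfloor.$$

Then $n_s\sqrt{\min\{n_s,m_s\}}\le r_s$. Ignore the groups with $n_s=0$, and put $a_s=b_sR/\sqrt{n_s}$ for the others.

Choose vectors $e_{s,l}$, $1\le l\le n_s$, independently and uniformly from disjoint $L$-element subsets of an orthonormal sequence. Set $\xi_{s,0}\equiv a_s$ and $\xi_{s,l}(z)=\langle z,e_{s,l}\rangle$. The $l$-th *link* of chain $s$ is the half-space

$$\{z:\xi_{s,l}(z)\ge\xi_{s,l-1}(z)-a_s/(4n_s)\}.$$

Split $G_s$ into two equal halves. Independently give each odd link a uniform *owner* in the first half, and each even link a uniform owner in the second half. Let $C_j$ be the intersection of the ball $B=\{z:\|z\|\le R\}$ with the links owned by $j$. All the sets contain $\sum_{s,l}a_se_{s,l}$. Projecting onto $B$ increases no distance to a set $C_j$, so we may assume that the output lies in $B$.

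Define a simulated run with counters $f_s$, initially zero. When $j\in G_s$ is queried, first increase $f_s$ by one if $j$ owns link $f_s+1$. Then return the projection onto the intersection of $B$ with the links $l\le f_s$ owned by $j$. Queries to the other sets are answered by $P_B$.

Condition on the seed, the owners, the current counters and the vectors $e_{s,l}$ with $l\le f_s$. The current answer is then a fixed point $p$ of the ball $B$, while the vectors $e_{s,l}$ with $l>f_s$ are still uniform. For these vectors, $\mathbb E\,\xi_{s,l}(p)^2\le R^2/L$. The same applies to the output. If $L$ is large enough, then with probability at least $5/6$ every answer and the output satisfy, when they are produced,

$$|\xi_{s,l}(p)|\le a_s/(8n_s)\qquad\text{for all }s\text{ and all }l>f_s.\tag{10}$$

By the parity rule, a link omitted from an answer has index $l\ge f_s+2$. Under (10), the answer satisfies this link. The simulated run then coincides with the true run.

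Suppose that (10) holds and that $f_s<n_s$ at the end. For the output $x$, put

$$v_l=\max\{0,\ \xi_{s,l-1}(x)-\xi_{s,l}(x)-a_s/(4n_s)\}.$$

Then $\sum_lv_l\ge a_s/2$. The links of one owner have orthogonal normals of squared length at most $2$, and there are at most $\min\{n_s,m_s\}$ owners. Hence

$$\max_{j\in G_s}d(x,C_j)^2\ge\frac{\sum_lv_l^2}{2\min\{n_s,m_s\}}\ge\frac{b_s^2R^2}{8n_s^2\min\{n_s,m_s\}}\ge\frac98\varepsilon_{2^s}^2,$$

so the output is incorrect. Therefore, with probability at least $1/2$, the simulated run ends with $f_s=n_s$ for every $s$.

It remains to bound the counters. Fix everything except the owner of link $l$ in chain $s$. Run the simulation as if this link had no owner. Let $q$ be the number of distinct eligible owners that are queried while $f_s=l-1$. With a uniform owner, $f_s$ reaches $l$ with probability $2q/m_s$. The expected number of queries to $G_s$ made while $f_s=l-1$ is at least $q/2$. Summing over $l$ and $s$ gives $\sum_sm_s\mathbb Ef_s\le4N$, and so $\sum_sm_sn_s\le8N$. Since $\sum_sm_s\le m\le3N$,

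$$11N\ge\sum_s\max\{\sqrt{m_s}\,r_s,\ m_sr_s^{2/3}\}.$$

Choose first $b_s^2$ proportional to $m_s\sigma_s^2$, and then proportional to $m_s^{3/2}\sigma_s$. This yields

$$33N\ge\max\Big\{\Big(\sum_sm_s\sigma_s^2\Big)^{1/2},\ \Big(\sum_sm_s^{3/2}\sigma_s\Big)^{2/3}\Big\}.$$

Because $\rho_j$ is nonincreasing, $\sum_{j\ge2}\rho_j^2\le2\sum_sm_s\sigma_s^2$ and $\sum_{j\ge2}\sqrt j\rho_j\le4\sum_sm_s^{3/2}\sigma_s$. The theorem follows. □

**Remark 6.2.** Hölder's inequality gives

$$\sum_{j=2}^m\rho_j^{2/3}\le(\log m)^{1/3}\Big(\sum_{j=2}^m\sqrt j\rho_j\Big)^{2/3}.$$

Thus Corollary 5.4 and Theorem 6.1 differ by a factor $O((\log m)^{1/3})$. They agree up to absolute constants when the first term in Corollary 5.4 dominates. They also agree for equal tolerances, where

$$N_{\rm det}=\Theta(m\rho),\qquad N_{\rm ran}=\Theta(\sqrt m\,\rho+m\rho^{2/3}).$$

## 7. Optimal rates for countably many sets

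Let $\lambda_1\ge\lambda_2\ge\dots>0$. We consider algorithms that produce, for every $k$, a point $x_k$ from their first $k$ queries. Such an algorithm *attains* $\{\lambda_j\}$ if there is a constant $K$ such that, for every instance,

$$\mathbb E\sup_{j\in\mathbb N}\lambda_jd(x_k,C_j)\le KR/k\qquad(k\in\mathbb N).\tag{11}$$

**Theorem 7.1.** *Let $\mathcal H$ be infinite-dimensional and let $\lambda_1\ge\lambda_2\ge\dots>0$.*

(i) *Some deterministic algorithm attains $\{\lambda_j\}$ if and only if $\sum_j\lambda_j<\infty$.*

(ii) *Some randomized algorithm attains $\{\lambda_j\}$ if and only if $\sup_jj\lambda_j<\infty$.*

*Proof.* Sufficiency in (i) is Corollary 3.5. For necessity, fix $m\ge2$ and take $C_j=\mathcal H$ for $j>m$. For large $k$, (11) solves Problem 2.1 with $\rho_j=k\lambda_j/K$. Theorem 4.2 gives $\sum_{j=2}^m\lambda_j\le2^{16}K$, and $m$ is arbitrary.

For necessity in (ii), take $k=\lceil6K/\lambda_m\rceil$. By Markov's inequality, with probability at least $2/3$ we have $d(x_k,C_j)\le R/2$ for all $j\le m$. Theorem 6.1 gives $k\ge m/3$. Hence $m\lambda_m\le18K+3\lambda_1$.

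For sufficiency in (ii), it is enough to treat $\lambda_j=1/j$. We proceed in stages $s=0,1,\dots$. Stage $s$ uses the sets $C_j$ with $j\le2^s$ and the tolerances $jR2^{-s-1}$. It also uses the closed ball of radius $R$ about $x_0$, with tolerance $R/2$. Since

$$\Big(\sum_{j\le2^s}(2^s/j)^2\Big)^{1/2}+\sum_{j\le2^s}(2^s/j)^{2/3}\le5\cdot2^s,$$

Corollary 5.4 solves this problem with probability at least $2/3$ in $O(2^s)$ queries. Checking the result takes $O(2^s)$ further queries. Repeat independent attempts until one succeeds, and call its output $x^{(s)}$. Then

$$d(x^{(s)},C_j)\le3jR2^{-s}\qquad(j\in\mathbb N).$$

For $j>2^s$ this follows from $\|x^{(s)}-x_0\|\le3R/2$. The inequality also holds for $x^{(-1)}:=x_0$.

Let $T_s$ be the number of queries used by the end of stage $s$. The number of attempts in each stage has a geometric tail, so $\mathbb ET_s^2\le c4^s$ for an absolute constant $c$. Let $x_k$ be the output of the last stage completed within $k$ queries, or $x_0$ if there is none. Then

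$$\mathbb E\sup_j\frac{d(x_k,C_j)}j\le6R\sum_{s\ge0}2^{-s}\,\mathbb P(T_s>k)\le6R\sum_{s\ge0}2^{-s}\min\Big\{1,\frac{c4^s}{k^2}\Big\}=O(R/k).\qquad\square$$

**Example 7.2.** A randomized algorithm achieves $d(x_k,C_j)=O(jR/k)$ in the sense of (11), and the factor $j$ cannot be replaced by a nondecreasing factor $o(j)$. No deterministic algorithm achieves even $O(j\log(j+1)R/k)$. Algorithm 3.1 achieves $O(j\log^{1+\delta}(j+1)R/k)$ for any fixed $\delta>0$, with a suitable control.

## 8. Conclusions

In an infinite-dimensional Hilbert space, the summability condition imposed on the weights in [12] is exactly what a deterministic projection algorithm needs for a uniform weighted $O(1/k)$ rate. An inertial step matched to the waiting time of each set attains this rate. Randomization weakens the condition to $\lambda_j=O(1/j)$ for nonincreasing weights, and no further.

Two questions remain open. We have not closed the gap of order $(\log m)^{1/3}$ in Remark 6.2, although it does not affect Theorem 7.1. We also do not know whether the deterministic bound can be reached with prescribed coefficients and no auxiliary quadratic program.

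## References

[1] H. H. Bauschke, J. M. Borwein: *On projection algorithms for solving convex feasibility problems*, SIAM Review 38 (1996) 367–426.

[2] H. H. Bauschke, P. L. Combettes: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[3] D. Blackwell: *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. 6 (1956) 1–8.

[4] J. P. Boyle, R. L. Dykstra: *A method for finding projections onto the intersection of convex sets in Hilbert spaces*, in: Lecture Notes in Statistics 37, Springer (1986) 28–47.

[5] F. E. Browder: *Convergence theorems for sequences of nonlinear operators in Banach spaces*, Math. Z. 100 (1967) 201–225.

[6] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford: *Thinking inside the ball: near-optimal minimization of the maximal loss*, Conference on Learning Theory (2021), arXiv:2105.01778.

[7] A. Chambolle, M. J. Ehrhardt, P. Richtárik, C.-B. Schönlieb: *Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications*, SIAM J. Optimization 28 (2018) 2783–2808.

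[8] P. L. Combettes: *Hilbertian convex feasibility problem: convergence of projection methods*, Appl. Math. Optimization 35 (1997) 311–330.

[9] L. G. Kraft: *A Device for Quantizing, Grouping, and Coding Amplitude-Modulated Pulses*, Master Thesis, MIT (1949).

[10] G. Lan: *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Programming 149 (2015) 1–45.

[11] G. Lan, Y. Ouyang: *Accelerated gradient sliding for structured convex optimization*, Comput. Optimization Appl. 82 (2022) 361–394.

[12] S. Matsushita: *Alternated inertial fixed point algorithms*, Minimax Theory Appl. 9 (2024) 357–376.

[13] Y. Nesterov: *Lectures on Convex Optimization*, 2nd ed., Springer (2018).

[14] S. Reich, R. Zalas: *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, arXiv:2205.13843.

[15] W. Takahashi, Y. Takeuchi, R. Kubota: *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Analysis Appl. 341 (2008) 276–286.

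[16] B. Woodworth, N. Srebro: *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems 29 (2016).

[17] *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*, preprint, arXiv:2612.42517.
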